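\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{latexsym,amsmath,amssymb}

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\MI}{\mathbf I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Claim}[Theorem]{Claim}
\newenvironment{Proof}{\medskip\noindent\textbf{Proof.} }
  {\hspace*{0mm}\hfill$\Box$\medskip}

\begin{document}

\title{Tight Memory--Regret Bounds\\ against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much memory is needed to compete with $n$ experts when the adversary is
adaptive? For average regret $\eps$, Peng and Rubinstein showed that about
$\sqrt n/\eps$ bits suffice and that about $\sqrt{n/\eps}$ bits are necessary.
We close this gap by proving that $\Omega(\min\{n,\sqrt n/\eps\})$ bits are
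necessary. More generally, we determine the minimax regret within a factor
$O(\log^4 n)$ for every horizon $T$, every number $q$ of costs observed per
round, and every memory size $S$ up to a constant fraction of $n$. For
$T\geq S$, the regret per round is $\min\{1,n/(S\sqrt q)\}$ if the adversary
sees which costs were observed, and $\min\{1,\sqrt{n/(S\min\{q,S\})}\}$ if it
does not. In both cases this rate is attained, within the stated factor, by a
learner which erases its memory at least once in $S$ rounds.
\end{abstract}

\section{Introduction}\label{secIntro}

In the experts problem, a learner follows one of $n$ experts in each of $T$
rounds and pays the cost of that expert. Its \emph{regret} is the amount by
which its total cost exceeds that of the best expert. The exponential weights
algorithm Hedge \cite{LW94,FS97} has regret $O(\sqrt{T\log n})$. If only $q$ of
the $n$ costs may be observed in a round, one can achieve
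$O(\sqrt{(n/q)T\log n})$ \cite{SBCA14}, and $q=1$ is the bandit problem
\cite{ACFS02}. Bounds of this kind hold for an \emph{oblivious} adversary,
whose costs are fixed in advance, and also for an \emph{adaptive} one, which
reacts to the learner's earlier decisions. Applications to repeated games rely
on the latter.

These algorithms store one number for each expert. Srinivas et al.\
\cite{SWXZ22} asked what is possible with $S\ll n$ bits, and proved a regret
lower bound of order $\sqrt{nT/S}$ (see also Shamir \cite{Sha14}). After
progress in \cite{PZ23,ACNS23}, Peng and Rubinstein \cite{PR23} matched it
against oblivious adversaries, up to logarithms. Partial observations were
taken up by Braverman et al.\ \cite{BGW26}, who obtain regret
$\tilde O(\sqrt{nT})$ from two queries per round and polylogarithmic memory,
again for oblivious costs. Xing et al.\ \cite{XWH26} report the same rate with
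one query.

For adaptive adversaries, the trade-off has remained open even under full
observation. The algorithm of \cite[Theorem 1.2]{PR23} has regret
$\tilde O(\sqrt{nT/S}+T\sqrt n/S)$. The lower bound \cite[Theorem 1.3]{PR23}
says that, for $n^{-1/2}<\eps<1$, regret $o(\eps^2T)$ requires
$\tilde\Omega(\sqrt n/\eps)$ bits. So learning becomes possible at about
$\sqrt n$ bits. Beyond this point, the long-run regret per round is only known
to lie between $n/S^2$ and its square root $\sqrt n/S$. With $S=n^{3/4}$, for
instance, it could be anything from $n^{-1/2}$ to $n^{-1/4}$. We know of no
corresponding trade-off for partial observations.

Here we settle both questions. For $S\leq 2^{-18}n$, the minimax regret against
adaptive adversaries is at least $\Omega(\Phi)$ and at most $O(\Phi\log^4n)$,
where
\begin{equation}\label{eqPhi}
\Phi=T\min\Big\{1,\sqrt{\frac{n}{w\min\{S,T\}}}\Big\},\qquad
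w=\begin{cases}
\min\{q,S\}&\mbox{for secret queries,}\\
qS/n&\mbox{for open queries.}
\end{cases}
\end{equation}
Queries are called \emph{open} if the adversary learns afterwards which costs
were observed, and \emph{secret} otherwise. Under full observation we have
$w=S$, so the upper bound of \cite{PR23} is the correct one.

We first explain how Hedge can be run on a random sample of experts without
letting the adversary profit from the sample (Section \ref{secFresh}). This
leads to the upper bound (Section \ref{secUpper}), which is new for $q<n$. The
lower bound (Section \ref{secLower}) is our main result. Its difficulty is that
the good experts must stay good throughout a long game, so the learner has time
to store information about them. We let the adversary perturb the set of good
experts by a random amount, and use an area argument from coding theory to show
that the stored bits are then of little use. Section \ref{secAccuracy} derives
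the memory needed for a prescribed accuracy.

\section{Hedge on a fresh sample}\label{secFresh}

Let $n\geq2$, $1\leq q\leq n$, and $S,T\geq1$ be integers. In round $t$, the
adversary fixes a cost vector $c_t\in[0,1]^n$. Using its state and fresh random
coins, the learner selects an expert $I_t$ and a set $Q_t\ni I_t$ of at most
$q$ experts. It pays $c_t^{I_t}$, observes $c_t^i$ for $i\in Q_t$, and writes a
new state of $S$ bits. Nothing else is carried to the next round. The initial
state is fixed, the learner knows $t$ and the parameters, and computation
within a round is not restricted.

The adversary may be randomized. It knows the learner's algorithm, the past
costs, and $I_1,\ldots,I_{t-1}$. With open queries it also knows
$Q_1,\ldots,Q_{t-1}$. It does not see the learner's state or coins. For a set
$J$ of rounds put $c_J^i=\sum_{t\in J}c_t^i$, and write $1{:}T$ for
$\{1,\ldots,T\}$. The minimax regret is
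\[
R^*=\inf_{\rm learner}\ \sup_{\rm adversary}\
\E\Big[\sum_{t=1}^Tc_t^{I_t}-\min_i c_{1:T}^i\Big].
\]
All logarithms are natural.

We use the following cost estimates. For an integer $k\geq1$, divide the
experts into their $k$ residue classes modulo $k$. In each round, draw one
class uniformly and independently of everything so far. The
\emph{$k$-estimate} of $c_t^i$ is $kc_t^i$ if $i$ is in this class, and $0$
otherwise. It is unbiased, lies in $[0,k]$, and has second moment at most $k$.
The $1$-estimate is the true cost.

An \emph{adviser} is a rule which names an expert in each round, before the
class is drawn. Let $x_t^j$ and $\hat x_t^j$ be the true and the estimated cost
of the expert named by adviser $j$. On an interval $J$ of rounds, Hedge with
rate $\eta$ assigns to the advisers of a \emph{team} the probabilities
$p_t^j\propto\exp(-\eta\sum_{s\in J,s<t}\hat x_s^j)$. We call the sum in the
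exponent the \emph{score} of $j$. The following form of the usual regret bound
holds whether or not anybody plays according to $p_t$.

\begin{Prop}\label{propHedge}
Consider a team of at most $n$ advisers, a fixed interval $J$ of at most $B$
rounds, and $k$-estimates with $k\leq G$. Let $\eta G\leq1$ and
$R=\max_j\sum_{t\in J}(p_t\cdot x_t-x_t^j)$. Then, against any adaptive
adversary, $\E e^{\eta R}\leq n^2e^{2\eta^2GB}$.
\end{Prop}

\begin{Proof}
Fix $j$ and let $\E_t$ denote expectation over the class of round $t$, given
everything before it. We have $e^y\leq1+y+y^2$ for $|y|\leq1$, and
$\E_t(\hat x_t^j-\hat x_t^{j'})^2\leq2G$. Hence
\[
\E_t\frac{p_t^j}{p_{t+1}^j}
=\sum_{j'}p_t^{j'}\,\E_te^{\eta(\hat x_t^j-\hat x_t^{j'})}
\leq\exp\big(\eta(x_t^j-p_t\cdot x_t)+2\eta^2G\big).
\]
So $(p_{t+1}^j)^{-1}\exp\sum_{s\in J,s\leq t}
\big(\eta(p_s\cdot x_s-x_s^j)-2\eta^2G\big)$ is a supermartingale, with initial
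value at most $n$. Use $p_{t+1}^j\leq1$ and sum over $j$.
\end{Proof}

A learner with little memory would like to run Hedge on a small random team.
An adaptive adversary, however, would identify the team from the decisions and
spoil it. Therefore we use each team only once. Let $\nu$ be a distribution on
a finite family of teams, each with at most $n$ advisers. In round $t\in J$,
after the advisers have named their experts and before the class is drawn, we
draw a team $U_t\sim\nu$ independently of everything so far. We then draw one
of its advisers by Hedge, with scores taken over \emph{all} earlier rounds of
$J$. Let $a_t$ be the expert this adviser names.

\begin{Prop}\label{propFresh}
Let $|J|\leq B$, $k\leq G$, $\lambda\geq2\log n$, $\eta=\sqrt{\lambda/(GB)}$,
and $\rho=\sqrt{\lambda GB}$. With probability at least $1-2e^{-\lambda}$,
\[
\sum_{t\in J}c_t^{a_t}\leq\sum_u\nu(u)\min_{j\in u}\sum_{t\in J}x_t^j+5\rho.
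\]
\end{Prop}

\begin{Proof}
If $B<\lambda G$, then $B\leq\rho$ and there is nothing to show. Otherwise
$\eta G\leq1$. For each fixed team $u$, consider a virtual copy of Hedge which
runs throughout $J$ on the estimates produced by the actual game. Let $y_t(u)$
be its mean cost $p_t\cdot x_t$, and let $R(u)$ be as in Proposition
\ref{propHedge}. By that proposition and Jensen's inequality,
\[
\E\exp\Big(\eta\sum_u\nu(u)R(u)\Big)\leq n^2e^{2\lambda}\leq e^{3\lambda}.
\]
As $\eta\rho=\lambda$, we get $\sum_u\nu(u)R(u)\leq4\rho$ except with
probability $e^{-\lambda}$. Given everything before the draw of $U_t$, the mean
of $c_t^{a_t}$ is $\sum_u\nu(u)y_t(u)$. By the Azuma--Hoeffding inequality,
$\sum_{t\in J}c_t^{a_t}$ exceeds the sum of these means by more than $\rho$
with probability at most $e^{-2\rho^2/B}\leq e^{-\lambda}$.
\end{Proof}

The comparison of fresh randomness with a virtual algorithm whose randomness is
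fixed is taken from the analysis of perturbed leaders, see \cite{HP05} for full
and \cite{Pol05} for partial observations. Single-use samples of experts appear
in \cite{PR23}.

\section{A strategy with bounded memory}\label{secUpper}

\begin{figure}[t!]
\newcommand{\ind}{\hspace*{1.5em}}
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
Start with an empty pool. For $t=1,\ldots,L$\\
\ind set $a_t^0=1$\\
\ind For $l=1,\ldots,D$\\
\ind\ind draw a tuple $U_t^l$ of $m/2^l$ independent uniform experts\\
\ind\ind form a team of these experts and the adviser $s\mapsto a_s^{l-1}$\\
\ind\ind obtain $a_t^l$ by Hedge on this team, using $\hat c$, rate $\eta_l$,\\
\ind\ind\ind and scores since the start of the current block of level $l$\\
\ind for each $i$, set $b_t^i=i$ if $i$ is in the pool, and $b_t^i=a_t^D$
otherwise\\
\ind obtain $I_t$ by Hedge on the $n$ advisers $s\mapsto b_s^i$, using
$\tilde c$, rate $\eta$,\\
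\ind\ind and scores since the start of the epoch\\
\ind draw the class for the estimates, play $I_t$, and observe costs\\
\ind For each block $J$ of a level $l\geq1$ which ends at $t$\\
\ind\ind draw $m$ independent uniform experts, the \emph{candidates}\\
\ind\ind order the distinct candidates by increasing $\hat c_J^i$, ties by
index\\
\ind\ind add the first $2\lambda2^l$ of them to the pool (all, if there are
fewer)
\end{minipage}}
\caption{One epoch of the learner. The parameters and the estimates
$\hat c,\tilde c$ are given in the proof of Theorem \ref{thUpper}. In the
implementation, tuples and candidates are drawn at the start of their block.}
\label{figAlg}
\end{center}
\end{figure}

Our learner works in independent \emph{epochs} of $L=N2^D$ rounds, see Figure
\ref{figAlg}. For each \emph{level} $l=0,\ldots,D$, the epoch is divided into
consecutive \emph{blocks} of $2^l$ rounds. On each block, fresh samples compete
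with all but a small fraction of the experts. An expert which belongs to this
fraction in many blocks will soon be noticed and put into a \emph{pool}, where
it stays until the epoch ends. The combination of fresh samples on several time
scales with a pool is due to \cite{PR23}. We add the cost estimates, and we
nest the levels, so that the regret can be bounded by a recursion over blocks.

\begin{Theorem}\label{thUpper}
There is an absolute constant $C$ such that $R^*\leq C\,\Phi\log^4n$ for all
$S\leq n$ and all $q$ and $T$, for secret as well as for open queries.
\end{Theorem}

\begin{Proof}
Let $\lambda=\lceil4\log n\rceil$, and let $\kappa>0$ be a small absolute
constant. We may assume
\begin{equation}\label{eqAssume}
w\min\{S,T\}\geq32\lambda^5n/\kappa^2,
\end{equation}
since otherwise $R^*\leq T$ already gives the assertion. As $S\leq n$, this
implies $\min\{q,S\}\geq w\geq32\lambda^5/\kappa^2$.

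For secret queries put $g=1$ and $\bar m=\min\{q,S\}$. For open queries put
$g=\lceil n/(q-1)\rceil$ and $\bar m=S$. In both cases $\bar m/g\geq w/4$. Let
$m$ be the largest power of two not exceeding $\kappa\bar m/\lambda^2$, and
$N=\lceil n/m\rceil$. Let $D$ be the largest integer with
$L=N2^D\leq\kappa\min\{S,T\}/\lambda^3$. Then
\begin{equation}\label{eqParams}
gN\leq\frac{16\lambda^2n}{\kappa w}\qquad\mbox{and}\qquad
L\geq\frac{\kappa\min\{S,T\}}{2\lambda^3}.
\end{equation}
The first inequality and (\ref{eqAssume}) show $D\geq1$. From $L\leq n$ we get
$2^D\leq m$ and $D\leq\lambda$. The rates are $\eta_l=\sqrt{\lambda/(g2^l)}$
and $\eta=\sqrt{\lambda/(gNL)}$. For secret queries, $\hat c=c$ and $\tilde c$
is the $N$-estimate. For open queries, $\hat c=\tilde c$ is the $g$-estimate.
The learner rounds all costs down to multiples of $1/n$, which changes the
regret of an epoch by at most $1$. From now on, $c_t$ denotes the rounded
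costs. If the last epoch is incomplete, we extend it by rounds with zero costs.

We first check that the algorithm respects the limits on memory and queries.
At the start of a block $J$ of level $l\geq1$, the learner draws and stores all
the tuples $U_t^l$, $t\in J$, and the candidates. These are $2m$ experts, and
it keeps track of their scores during $J$, together with the score of the
adviser $a^{l-1}$. The pool never has more than $2\lambda DL$ members. All
advisers $b^i$ with $i$ outside the pool share one score, which is copied when
$i$ enters. (This is the abstention trick of \cite{CV09}.) An index or a score
takes $O(\lambda)$ bits. So the memory is
$O(\lambda^2m+\lambda^3L)=O(\kappa S)$, and this is at most $S$ for small
$\kappa$.

With open queries, $Q_t$ consists of $I_t$ and the drawn class, which has at
most $q-1$ members. With secret queries, $Q_t$ also contains expert $1$ and the
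stored tuples and candidates, so $|Q_t|\leq2Dm+m+2\leq q$. In either case, a
tuple or a list of candidates has no influence on the decisions, or on anything
else the adversary sees, before the moment at which Figure \ref{figAlg} draws
it. We may therefore analyze the algorithm with the draws in the order of the
figure.

Fix an epoch and condition on the history before it. Put
$\rho_l=\sqrt{\lambda g2^l}$. For a block $J$ of level $l\geq1$, order all $n$
experts by increasing $\hat c_J^i$, ties by index. Call $i$ \emph{prominent} in
$J$ if fewer than $\lambda2^ln/m$ experts precede it. We show that with
probability at least $1-1/n$, the following four statements hold for all blocks
of all levels $l\geq1$ and for all experts.
\begin{enumerate}
\item[(a)] For each initial segment $J'$ of a block of level $l$,
\[
\sum_{t\in J'}c_t^{a_t^l}\leq
\min\Big\{\sum_{t\in J'}c_t^{a_t^{l-1}},\ \E_U\min_{j\in U}c_{J'}^j\Big\}
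+5\rho_l.
\]
Here $\E_U$ averages over a uniform tuple of $m/2^l$ experts, with the costs
held fixed.
\item[(b)] $\sum_{t=1}^Lc_t^{I_t}\leq\sum_{t=1}^Lc_t^{b_t^i}+5N\rho_D$.
\item[(c)] If $j$ precedes $i$ in a block $J$ of level $l$, then
$c_J^j\leq c_J^i+4\rho_l$.
\item[(d)] Once $i$ has been prominent in $4\lambda N$ completed blocks of
level $l$, it is in the pool.
\end{enumerate}
Each instance of (a) follows from Proposition \ref{propFresh} with $G=g$ and
$B=2^l$. Statement (b) is the same proposition with a single team, $G=gN$, and
$B=L$. Statement (c) is trivial if $2^l<\lambda g$. Otherwise $\eta_lg\leq1$,
and the conditional mean of $\exp(\pm\eta_l(\hat c_t^j-c_t^j))$ is at most
$\exp(\eta_l^2g)$. By Markov's inequality, $|\hat c_J^j-c_J^j|\leq2\rho_l$
except with probability $2e^{-\lambda}$. If this holds for all $j$, then (c)
follows.

For (d), suppose that $i$ is prominent in a block of level $l$. This is decided
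before the candidates are drawn. Expert $i$ is a candidate with probability at
least $1-e^{-m/n}\geq1/(2N)$. The expected number of draws which precede $i$ in
the order is at most $\lambda2^l$. Conditioning on $i$ \emph{not} being drawn
can only raise this expectation, so conditioning on $i$ being drawn can only
lower it. By Markov's inequality, $i$ is thus selected for the pool with
probability at least $1/(4N)$. It is missed on the first $4\lambda N$ such
occasions with probability at most $e^{-\lambda}$. In total, the failure
probability of (a)--(d) is at most
\[
(2DL+2+2nL+nD)e^{-\lambda}\leq7n^2e^{-\lambda}\leq1/n.
\]

Now assume (a)--(d), and take any expert $i$. Let $\tau$ be the last round of
the epoch at the start of which $i$ is outside the pool. For a block $J$ of
level $l$, define
\[
r(J)=\sum_{t\in J,\,t\leq\tau}\big(c_t^{a_t^l}-c_t^i\big).
\]
By (b), the regret with respect to $i$ is at most $5N\rho_D$ plus the sum of
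$r(J)$ over the $N$ blocks of level $D$. Call a block of level $l\geq1$
\emph{critical} if it contains $\tau$, or if it ends before $\tau$ and $i$ is
prominent in it. By (d), each level has at most $4\lambda N$ critical blocks.
For a critical block with halves $J_1$ and $J_2$, statement (a) gives
\begin{equation}\label{eqSplit}
r(J)\leq5\rho_l+r(J_1)+r(J_2).
\end{equation}
Every other block satisfies $r(J)\leq10\rho_l$. This is clear for $l=0$ and for
blocks which start after $\tau$. In the remaining case, $J$ ends before $\tau$
and at least $\lambda2^ln/m$ experts precede $i$. A uniform tuple of length
$m/2^l$ misses all of them with probability at most $e^{-\lambda}$. So (a) and
(c) yield $r(J)\leq5\rho_l+4\rho_l+2^le^{-\lambda}\leq10\rho_l$.

Start with the blocks of level $D$, and apply (\ref{eqSplit}) whenever a
critical block is met. At most $8\lambda N$ blocks of level $l$ are visited,
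and each of them contributes at most $10\rho_l$. Since
$\sum_{l\leq D}\rho_l\leq3.5\rho_D$, the regret with respect to every $i$ is at
most $285\lambda N\rho_D$. Rounding and the failure event add at most $2$ in
expectation. There are at most $2T/L$ epochs, and the total regret is at most
the sum of their regrets. Therefore
\[
R^*\leq\frac{600\,T\lambda N\rho_D}{L}=600\,T\lambda^{3/2}\sqrt{\frac{gN}{L}},
\]
and (\ref{eqParams}) completes the proof.
\end{Proof}

\section{Forcing the learner to start over}\label{secLower}

It may seem wasteful that the learner of the previous section forgets
everything after fewer than $S$ rounds. We now construct an adversary against
which older knowledge is almost worthless. As in \cite{PR23}, there is a hidden
set of good experts, too large to be memorized, and an expert which is played
loses its advantage for a while. The construction of \cite{PR23} is based on
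set disjointness and a direct product theorem. Ours uses slightly biased coins
and perturbs the hidden set.

Assume $S\leq2^{-18}n$. In this section, we put
\begin{equation}\label{eqLowerParams}
L=\min\{T,32S\},\qquad \alpha=\frac{64L}{n},\qquad
\Lambda=2112\,Lw+2n,\qquad \delta=2^{-8}\sqrt{\frac n\Lambda}.
\end{equation}
Note that $\alpha\leq\frac1{128}$ and $\delta\leq\frac14$. The first
$T'=L\lfloor T/L\rfloor\geq T/2$ rounds are divided into epochs of length $L$.
In the remaining rounds, all costs are $\frac12$. Each epoch is divided into
$K=\lceil L/d\rceil$ \emph{phases} of $d$ rounds, the last one possibly
shorter. Here $d=1$ for secret queries, and $d=\lceil n/(64q)\rceil$ for open
queries. In both cases $(d-1)q\leq n/64$. The adversary acts as follows.
\begin{itemize}
\item Before the game, it draws $H\in\{0,1\}^n$ with independent coordinates of
mean $\alpha$.
\item For each epoch, it draws a fresh $\theta$, uniform in $[0,1]$, and a
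vector $V\in\{0,1\}^n$. Independently for each $i$, the bit $V^i$ is a copy of
$H^i$ with probability $\theta$, and otherwise a fresh bit of mean $\alpha$.
\item For each phase $k$ of the epoch, it draws $X_k\in\{0,1\}^n$ with
independent coordinates of mean $\frac12-\delta V^i$.
\item In a round $t$ of phase $k$, expert $i$ is \emph{masked} if it was played
earlier in the epoch or queried earlier in the phase. Then $c_t^i=\frac12$.
Otherwise $c_t^i=X_k^i$.
\end{itemize}
For $d=1$ the adversary does not need to see the queries. It does not depend on
the learner's algorithm either. We fix all the learner's coins, so that the
learner is deterministic, and average over them at the end.

Consider one epoch, and let $M$ be the learner's state at its start. We write
$\MI$ for mutual information, $\KL$ for relative entropy, and $V^{-i}$ for $V$
without its $i$th coordinate. Put $Z_i=(\theta,V^{-i},M)$. We will bound what
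the learner knows about $V^i$ even if it is told $V^{-i}$, because given $V$
the coordinates of $X_k$ are independent. This would be hopeless for $V=H$: a
single stored parity bit of $H$ would reveal each $V^i$ from $V^{-i}$. The
random noise level $\theta$ removes this obstacle. The argument is a version of
the area theorem of coding theory \cite{AKB04,MMRU09}.

\begin{Claim}\label{clArea}
$\sum_{i=1}^n\MI(V^i;Z_i)\leq L/32$.
\end{Claim}

\begin{Proof}
In the first epoch, $M$ is constant. If there is a later epoch, then $L=32S$.
So the entropy of $M$ is at most $L/32$ in any case. The pair $(H,M)$ is
independent of $\theta$ and of the coins which produce $V$ from $H$.

For the moment, generate $V$ with a separate fixed copying probability
$\theta_i$ for each coordinate. Regard $F=\MI(M;V)$ and
$\varphi_i=\MI(V^i;M,V^{-i})$ as functions of $(\theta_1,\ldots,\theta_n)$.
They are continuous on $[0,1]^n$. They are smooth in the interior, where every
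value of $V$ has positive probability given $H$. The coordinates of $V$ are
always independent with mean $\alpha$, so the chain rule gives
\[
F=\MI(M;V^{-i})+\varphi_i.
\]
The first term does not depend on $\theta_i$. The joint law of $V^i$ and
$(M,V^{-i})$ is affine in $\theta_i$, while its two marginals do not depend on
$\theta_i$. Hence $\varphi_i$ is convex in $\theta_i$, and it vanishes at
$\theta_i=0$. It follows that
\[
\frac{\partial F}{\partial\theta_i}=\frac{\partial\varphi_i}{\partial\theta_i}
\geq\frac{\varphi_i}{\theta_i}\geq\varphi_i.
\]
We integrate along the diagonal. Since $V^i$ is independent of $\theta$,
\[
\sum_i\MI(V^i;Z_i)=\int_0^1\sum_i\varphi_i(\theta,\ldots,\theta)\,d\theta
\leq F(1,\ldots,1),
\]
and this is at most the entropy of $M$.
\end{Proof}

Next we bound what is learned during the epoch. Let the \emph{record} $Y_k$
consist of the learner's state at the end of phase $k$ and the set of experts
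played in that phase, and let $Y=(Y_1,\ldots,Y_K)$. The pair $(M,Y_{<k})$
determines the state and the masks at the start of phase $k$. So $Y_k$ is a
function of $(M,Y_{<k},X_k)$. Let $\Lambda_k$ be the logarithm of the largest
number of values which $Y_k$ can take for fixed $(M,Y_{<k})$. Then
\begin{equation}\label{eqLambda}
\sum_{k=1}^K\Lambda_k\leq\Lambda.
\end{equation}
Indeed, for secret queries a phase is a single round. Its decision and its
queries are determined by the old state, and the new state depends on at most
$q$ bits of $X_k$. Thus $\Lambda_k\leq\min\{q,S\}=w$. For open queries, a phase
of length $d_k$ admits at most $(en/d_k)^{d_k}$ sets of played experts, so
\[
\Lambda_k\leq S+d_k\log\frac{en}{L}+d_k\log\frac{L}{d_k}
\leq33S+d_k\log\frac{en}{L}.
\]
Now (\ref{eqLambda}) follows from $K\leq64qL/n+1$, $33S\leq n$, and
$L\log(en/L)\leq n$.

Let $P_{v,s}$ be the law of $Y$ if the epoch is run with $V=v$ from the state
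$M=s$, and let $e_i$ be the $i$th unit vector. The next computation follows the
hide-and-seek argument of \cite{Sha14}.

\begin{Claim}\label{clSeek}
For all $v$ and $s$, we have
$\sum_{i:v^i=0}\KL(P_{v,s}\|P_{v+e_i,s})\leq8\delta^2\Lambda$.
\end{Claim}

\begin{Proof}
By the chain rule and (\ref{eqLambda}), it suffices to fix $Y_{<k}$ and to
prove the bound $8\delta^2\Lambda_k$ for the conditional laws of $Y_k$. All
expectations and informations in this proof refer to $V=v$, $M=s$, and this
fixed $Y_{<k}$.

If $v^i=0$, then $\xi^i=1-2X_k^i$ is a uniform sign. Passing from $v$ to
$v+e_i$ multiplies the probability of $X_k$ by $1+2\delta\xi^i$. Hence it
multiplies the probability of $Y_k$ by $1+2\delta\mu_i$, where
$\mu_i=\E[\xi^i|Y_k]$. We have $\E\mu_i=0$, and $-\log(1+y)\leq-y+y^2$ for
$|y|\leq\frac12$. So the relative entropy in question is
\[
-\E\log(1+2\delta\mu_i)\leq4\delta^2\,\E\mu_i^2\leq8\delta^2\,\MI(X_k^i;Y_k),
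\]
where the last step is Pinsker's inequality. The coordinates of $X_k$ are
independent, and therefore
$\sum_i\MI(X_k^i;Y_k)\leq\MI(X_k;Y_k)\leq\Lambda_k$.
\end{Proof}

Together, the two claims show that the learner cannot hit good experts much
more often than by guessing.

\begin{Claim}\label{clGuess}
For each $i$, let $f_i$ be a function of $(Z_i,Y)$ with values in $[0,1]$. Then
\[
\sum_i\E[V^if_i]\leq4\alpha\sum_i\E f_i+\frac{L}{16}.
\]
\end{Claim}

\begin{Proof}
For distributions $P,P'$ and a function $f$ with values in $[0,1]$, the
Donsker--Varadhan inequality states that
$\E_P[\pm f]\leq\KL(P\|P')+\log\E_{P'}e^{\pm f}$. With $e^f\leq1+2f$ and
$e^{-f}\leq1-f/2$, it yields
\begin{equation}\label{eqDV}
\E_Pf\leq2\E_{P'}f+\KL(P\|P')\quad\mbox{and}\quad
\E_{P'}f\leq2\E_Pf+2\KL(P\|P').
\end{equation}
Fix $i$. Given a value of $Z_i$, let $P_0$ and $P_1$ be the laws of $Y$ if the
epoch is run with $V^i=0$ and $V^i=1$. Let $\bar f_0(Z_i)$ and $\bar f_1(Z_i)$
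be the corresponding means of $f_i$, and let $\Delta_i(Z_i)=\KL(P_0\|P_1)$.
Apply the first inequality of (\ref{eqDV}) to the joint law of $(V^i,Z_i)$ and
the product of its marginals. This gives
\[
\E[V^if_i]=\E[V^i\bar f_1]\leq2\alpha\,\E\bar f_1+\MI(V^i;Z_i).
\]
The second inequality gives $\bar f_1\leq2\bar f_0+2\Delta_i$, and so
\[
\E\bar f_1=\E[V^if_i]+\E[(1-V^i)\bar f_1]
\leq2\E f_i+2\E[(1-V^i)\Delta_i].
\]
Sum over $i$ and use Claims \ref{clArea} and \ref{clSeek}. The result is the
upper bound $4\alpha\sum_i\E f_i+32\alpha\delta^2\Lambda+L/32$. By
(\ref{eqLowerParams}), its middle term equals $L/32$.
\end{Proof}

\subsection{From information to regret}

Let $t$ be a round in phase $k$. Until the learner first queries $i$ in this
phase, nothing it sees depends on $X_k^i$. Consequently, each of the events
\[
A_t^i=\{i\mbox{ was queried earlier in the phase}\},\qquad
B_t^i=\{i\mbox{ is not masked at }t\},
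\]
and $B_t^i\cap\{I_t=i\}$ is determined by $(M,Y_{<k},X_k^{-i})$. Given these
variables and $(H,\theta,V)$, the bit $X_k^i$ still has mean
$\frac12-\delta V^i$. Thus
\begin{align}
\E\big[\tfrac12-c_t^{I_t}\big]
&=\delta\sum_i\E\big[V^i\,\one(B_t^i\cap\{I_t=i\})\big],\label{eqGainL}\\
\E\big[\tfrac12-c_t^i\,\big|\,H\big]
&=\delta\,\E\big[V^i\,\one(B_t^i)\,\big|\,H\big]\in[0,\delta].\label{eqGainE}
\end{align}

Consider the learner first. In one epoch, each expert is played unmasked at
most once. Let $f_i$ indicate that $i$ is played in the epoch. This is a
function of $Y$, and $\sum_if_i\leq L$. By Claim \ref{clGuess}, the sum of
(\ref{eqGainL}) over the epoch is at most
$\delta(4\alpha L+L/16)\leq\frac6{64}\delta L$. Over all epochs we obtain
\begin{equation}\label{eqLearner}
\E\sum_{t=1}^T\big(\tfrac12-c_t^{I_t}\big)\leq\tfrac{6}{64}\,\delta T'.
\end{equation}

For the experts, we must exclude that the learner spoils most of the good ones
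by querying them. Fix $t$, and now let
$f_i=\Prob(A_t^i\,|\,\theta,V,M,Y_{<k})$. Since $A_t^i$ is determined by
$(M,Y_{<k},X_k^{-i})$, this is a function of $(V^{-i},M,Y_{<k})$ only.
Moreover, $\sum_i\E f_i\leq(d-1)q\leq n/64$. Claim \ref{clGuess} gives
\[
\sum_i\E[V^i\one(A_t^i)]=\sum_i\E[V^if_i]\leq4L+L/16.
\]
At most $L$ experts are masked because they were played, and
$\E[H^iV^i]\geq\alpha\,\E\theta=\alpha/2$. Therefore
\begin{equation}\label{eqUnmasked}
\sum_i\E\big[H^iV^i\one(B_t^i)\big]\geq32L-L-4L-L/16\geq26L.
\end{equation}

The relations (\ref{eqGainE})--(\ref{eqUnmasked}) remain true after averaging
over the learner's coins, which we now include in all expectations. Let
\[
\Gamma_i=\E\Big[\sum_{t=1}^T\big(\tfrac12-c_t^i\big)\,\Big|\,H\Big]
\in[0,\delta T'],\qquad\Gamma=\max_i\Gamma_i,\qquad h=\alpha n=64L.
\]
The number $|H|$ of ones in $H$ has mean $h$ and variance at most $h$. Hence
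$\E(|H|-h)^+\leq\frac12\sqrt h\leq4L$. By (\ref{eqGainE}) and
(\ref{eqUnmasked}),
\[
26L\,\delta T'\leq\E\sum_iH^i\Gamma_i\leq\E\big[|H|\,\Gamma\big]
\leq64L\,\E\Gamma+4L\,\delta T',
\]
that is, $\E\Gamma\geq\frac{22}{64}\delta T'$. Subtract (\ref{eqLearner}).
There is then a fixed value of $H$ and a fixed expert with respect to which the
expected regret is at least $\delta T'/4\geq\delta T/8$. By
(\ref{eqLowerParams}), $\delta T$ is at least a constant multiple of $\Phi$.
This establishes our main result.

\begin{Theorem}\label{thLower}
There is an absolute constant $c>0$ with the following property, for secret as
well as for open queries. If $S\leq2^{-18}n$, then for all $q$ and $T$ and
every learner there are an adaptive adversary and an expert $i$ such that
\[
\E\Big[\sum_{t=1}^Tc_t^{I_t}-c_{1:T}^i\Big]\geq c\,\Phi.
\]
In particular $R^*\geq c\,\Phi$. Under full observation and for $T\geq S$, this
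reads $R^*\geq c\,T\min\{1,\sqrt n/S\}$.
\end{Theorem}

The reference expert is fixed before the game, whereas Theorem \ref{thUpper}
compares with the best expert in hindsight. So the two notions of regret have
the same rate. Also, since we fixed the learner's coins in the proof, the lower
bound still holds if the learner may store any amount of randomness for free.

\section{Memory for a given accuracy}\label{secAccuracy}

Let $S(\eps)$ be the least $S$ for which $\limsup_{T\to\infty}R^*/T\leq\eps$.
When the trade-off is written in this form, the restriction on $S$ disappears.

\begin{Theorem}\label{thAccuracy}
Let $0<\eps<c$, with $c<1$ as in Theorem \ref{thLower}, and put
\[
S_0=\begin{cases}
\min\big\{n,\ \frac{\sqrt n}{\eps}+\frac{n}{q\eps^2}\big\}
&\mbox{for secret queries,}\\[1ex]
\min\big\{n,\ \frac{n}{\eps\sqrt q}\big\}&\mbox{for open queries.}
\end{cases}
\]
Then $S(\eps)=\Omega(S_0)$ and $S(\eps)=O\big(S_0\log^9(n/\eps)\big)$. For
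$q=n$, both expressions are of order $\min\{n,\sqrt n/\eps\}$.
\end{Theorem}

\begin{Proof}
If $S\leq2^{-18}n$ bits suffice, then Theorem \ref{thLower} implies
$wS\geq c^2n/\eps^2$. Solving for $S$ gives the lower bound.

For the upper bound, let $S=\lceil C'S_0\log^8n\rceil$ with a large constant
$C'$. If $S\leq n$, then $wS\geq C'n\eps^{-2}\log^8n$, and Theorem
\ref{thUpper} applies. Otherwise $n=O(S_0\log^8n)$, and it is enough to give a
learner with one query and $O(n\log(n/\eps))$ bits. Round the costs down to
multiples of $\eps/4$, and run Hedge on all experts with $k$-estimates, where
$k=\lceil4n/\eps\rceil$. Each class has at most one member. If the drawn class
is nonempty, play its member, and otherwise follow Hedge. Restart after every
$B=\lceil64k\eps^{-2}\log n\rceil$ rounds, and use the rate
$\eta=\sqrt{\log n/(kB)}$. By Proposition \ref{propHedge} and Jensen's
inequality, the expected regret of Hedge between two restarts is at most
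$4\sqrt{kB\log n}\leq\eps B/2$. Rounding and exploration each add at most
$\eps/4$ per round. Each of the $n$ scores takes $O(\log(n/\eps))$ bits.
\end{Proof}

For example, take a small constant $\eps$ and ignore logarithms. With
$q=\sqrt n$ secret queries, the learner needs $\sqrt n$ bits, no more than
under full observation. With the same number of open queries it needs $n^{3/4}$
bits. With a constant number of queries of either kind it needs $\Omega(n)$
bits, so the polylogarithmic memory bounds of \cite{BGW26,XWH26} cannot hold
against adaptive adversaries.

\section{Discussion}\label{secDiscussion}

Up to logarithmic factors, our results can be summarized as follows.

\begin{quote}\itshape
If the memory size $S$ is at most a small fraction of the number of experts,
then an adaptive adversary can turn a long game into a sequence of separate
games of length $S$. The learner gains nothing by remembering what happened
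before the current one.
\end{quote}

\noindent
Each of these short games costs $\min\{S,\sqrt{nS/w}\}$, where $w$ is the
number of observations per round which the learner can put to use. With secret
queries, it can watch $\min\{q,S\}$ experts continuously. With open queries,
watching an expert gives it away. The learner then does best to query at
random, and only $qS/n$ of the queries fall on experts which it has in memory.

Two gaps remain. We have not tried to optimize the factor $\log^4n$, and we do
not know whether any such factor is needed. Moreover, Theorem \ref{thLower}
stops at $S=2^{-18}n$, where the long-run regret per round is still of order at
least $1/\sqrt q$. With $O(n\log(n/\eps))$ bits it drops to any desired $\eps$.
The precise shape of this transition is open.

Finally, our adversary makes essential use of the identity of the expert which
was followed. The lower bound does not cover prediction problems in which the
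adversary sees only the learner's forecast, and many experts may have
recommended the same forecast.

\end{document}
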